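\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\proba}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\disp}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{How much market information \\ can a martingale contain?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The market information measures the predictability of the sign of a price return at a given time scale. It need not vanish when the price is a martingale. We show that martingales are instead constrained across time scales. If the returns are stationary, with a finite variance and an integrable log-volatility, the information $I_m$ at scale $m$ satisfies $\sum_m I_m/m\leq C(1+\disp)$, where $\disp$ measures the dispersion of the volatility and $C$ is a universal constant, which we do not compute. No mixing condition is needed. Examples show that neither the summability nor the linear dependence on $\disp$ can be improved. The bound follows from a conditional Gaussian approximation, averaged over dates and summed over scales, which needs the condition on the log-volatility but neither stationarity nor second moments. We apply it to ordinal patterns, to the Hurst exponent, and to conservative entropy-based tests of the martingale hypothesis under a control on the dispersion.
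\end{abstract}

\section{Introduction}

In its usual mathematical form, the efficient market hypothesis (EMH) says that prices are martingales with respect to an information set~\cite{Fama}. The empirical literature often examines it through another question: can the direction of the next price move be forecast? In this work, we determine how much of such predictability is compatible with the martingale property.

Two families of indicators are commonly used. The first relies on the Hurst exponent, which describes how the size of returns grows with their time scale. The second applies Shannon entropy to symbols extracted from prices, such as ordinal patterns~\cite{BP} or signs of returns~\cite{Risso}. In this second family, Brouty and Garcin introduced the market information, which vanishes when the next sign is a fair coin conditionally on the previous ones, and built a test on its estimator~\cite{BG1}. They later computed it at every time scale for fractional models, in order to compare it with the Hurst exponent~\cite{BG2}.

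These authors define efficiency by the martingale property, and they argue that reducing returns to signs should affect the power of their test but not its level. However, a return with a zero mean need not have a zero median. The recent survey of Onofri, Shternshis, and Marmi stresses this gap~\cite[Sections~2.3 and~4.2]{OSM}. It notes that signs are fair when the volatility is independent of the Brownian motion driving the price, and that this argument breaks down in the presence of leverage. Links between volatility and sign forecasts are also studied, for particular models, in~\cite{CD}. To our knowledge, no general result says what the martingale hypothesis implies for the market information.

At a single scale it implies almost nothing. Our main result is that it imposes a finite budget on all the scales taken together. If the price is a martingale whose returns are stationary, with a finite variance and an integrable log-volatility, then
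$$\sum_{m\geq 1}\frac{I_m}{m}\leq C(1+\disp),$$
where $I_m$ is the information that the whole past carries about the sign of the next return over $m$ periods, and $\disp$ is the logarithm of the ratio between the variance of the returns and the geometric mean of their squared volatility. A converse shows that the summability cannot be improved. The bound follows from a finite-sample theorem, which drops stationarity and the variance, and which says that the martingale is conditionally close to a Gaussian random walk at most dates and scales when its dispersion is moderate.

The closest results concern independent variables. For a centred random walk $S_m$ with finite variance, Spitzer proved the convergence of $\sum_m m^{-1}(\proba(S_m>0)-1/2)$~\cite{Spitzer} and Ros\'en its absolute convergence~\cite{Rosen}. Friedman, Katz, and Koopmans studied the analogous series of Kolmogorov distances~\cite{FKK}. We prove a martingale counterpart, in which the terms are squared, and we show that it fails for every exponent below 2. The usual rates in the martingale central limit theorem require quantitative control of the conditional variances~\cite{Bolthausen,Mourrat}. Without it, the convergence under the usual normalization can be arbitrarily slow, even for bounded stationary differences~\cite{EV}. We avoid this obstruction by letting the variance of the Gaussian law depend on the past and by summing over scales, in the spirit of Jones's square function~\cite{Jones}.

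Section~\ref{sec:info} states the bound on the market information and its converse. Section~\ref{sec:stat} contains the Gaussian approximation, an estimator, and the resulting tests. Section~\ref{sec:appli} treats the Hurst exponent and symbols with more than two states. Conclusions are drawn in Section~\ref{sec:conclusion}, and the main proofs are gathered in the appendices.

\section{Market information across time scales}\label{sec:info}

Let $P_0,\dots,P_n$ be prices adapted to a filtration $(\F_t)$, which may contain more than past prices. For a date $t$ and a scale $m$, we write
$$R_{t,m}=P_{t+m}-P_t,\qquad X_{t,m}=\indic_{\{R_{t,m}>0\}},\qquad \pi_{t,m}=\proba(R_{t,m}>0\mid\F_t).$$
With $h(p)=-p\log_2p-(1-p)\log_2(1-p)$, the market information carried by $\F_t$ is
$$I_{t,m}=\E\left[1-h(\pi_{t,m})\right].$$
The power series of $1-h$ around $1/2$ has nonnegative coefficients and only even terms, which gives
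\begin{equation}\label{eq:h}
\frac{(2p-1)^2}{2\ln 2}\leq 1-h(p)\leq(2p-1)^2.
\end{equation}

We speak of the \emph{stationary case} when the one-period returns extend to a stationary sequence indexed by $\mathbb Z$ and $\F_t$ is generated by the returns observed up to date $t$. Then $I_{t,m}=I_m$ does not depend on $t$. The indicator of~\cite{BG1,BG2}, noted $I_m^{L+1}$, is obtained by conditioning only on the $L\geq1$ previous signs $X_{t-Lm,m},\dots,X_{t-m,m}$. By concavity of $h$,
\begin{equation}\label{eq:sandwich}
1-h\left(\proba(R_{0,m}>0)\right)\leq I_m^{L+1}\leq I_m.
\end{equation}
An upper bound on $I_m$ therefore holds for all $L$ at once.

Take any stationary binary sequence $(X_t)$ whose conditional probabilities $\pi_t=\proba(X_t=1\mid X_{t-1},X_{t-2},\dots)$ lie in $(0,1)$. The returns $X_t-\pi_t$ are bounded stationary martingale differences, and their increase indicators are exactly the $X_t$. A positive information at one scale is thus no evidence by itself against the martingale hypothesis.

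To state what holds across scales, we call $s_t=\E[|R_{t,1}|\mid\F_t]$ the volatility and make the following assumption.

\medskip
\noindent\textbf{Assumption (M).} For each $t$, $R_{t,1}$ is integrable, $\E[R_{t,1}\mid\F_t]=0$, and $\E[\ln s_t]>-\infty$.
\medskip

\noindent Some non-degeneracy is needed, since a constant price has $I_m=1$ for all $m$. Under (M), we define the dispersion
$$\disp_n=\max\left(0,\ \ln\frac{(\E|P_n-P_0|)^2}{n}-\frac1n\sum_{t=0}^{n-1}\E\left[\ln s_t^2\right]\right).$$
In the stationary case with a finite variance, Jensen's inequality gives, for all $n$,
$$\disp_n\leq\disp:=\ln\E\left[R_{0,1}^2\right]-\E\left[\ln s_0^2\right]\leq\ln\E\left[R_{0,1}^2\right]-\E\left[\ln R_{0,1}^2\right].$$
The last quantity depends only on the marginal law of one return. In all that follows, $C$ is a universal constant whose value may change from line to line.

\begin{thm}\label{th:budget}
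Under (M), for every $n\geq1$,
\begin{equation}\label{eq:budget}
\sum_{m=1}^n\frac1{mn}\sum_{t=0}^{n-m}I_{t,m}\leq C(1+\disp_n).
\end{equation}
In the stationary case, $\sum_{m\leq n}I_m/m\leq C(1+\disp_n)$. If in addition the variance is finite, then
$$\sum_{m=1}^{\infty}\frac{I_m}{m}\leq C(1+\disp).$$
\end{thm}

We prove this theorem in Appendix~\ref{app:general}.

The weights $1/m$ give about the same mass to each octave $2^j\leq m<2^{j+1}$. The best forecast of the sign succeeds with probability $1/2+\E|\pi_{0,m}-1/2|$. By~\eqref{eq:h}, for a stationary martingale with finite $\disp$, the scales at which this probability exceeds $1/2+\varepsilon$ have total weight at most $C(1+\disp)/\varepsilon^2$. Such a market can offer a high ratio of winning bets, but only over a bounded logarithmic range of scales.

The next theorem shows that the bound has the right form.

\begin{thm}\label{th:converse}
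\begin{itemize}
\item[(i)] Let $(\iota_j)_{j\geq0}$ be nonnegative and summable. There are stationary ergodic returns satisfying (M), with finite moments of all orders, such that, for all large $j$, all $m\in[2^j,2^{j+1})$, and all $L$,
$$I_m^{L+1}\geq\left(\proba(R_{0,m}>0)-\frac12\right)^2\geq\iota_j.$$
\item[(ii)] For each $y\geq0$, there are bounded i.i.d.\ returns satisfying (M) such that $\disp=y$ and $\sum_mI_m^{L+1}/m\geq y-C$ for all $L$.
\end{itemize}
\end{thm}

The two constructions are in Appendix~\ref{app:converse}.

Together, Theorems~\ref{th:budget} and~\ref{th:converse} give a characterization. Among stationary markets with a finite variance satisfying (M), one can find a market with an information of at least $\iota_j$ throughout the $j$-th octave, for all large $j$, if and only if $\sum_j\iota_j<\infty$. Moreover, the choice $\iota_j=(j+2)^{-1}\ln^{-2}(j+2)$ gives such a market with $\sum_mm^{-1}|\proba(R_{0,m}>0)-1/2|^r=\infty$ for every $r\in(0,2)$. Ros\'en's theorem, in which $r=1$, thus does not extend to martingales.

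\section{Statistical perspective}\label{sec:stat}

We first describe the Gaussian approximation behind Theorem~\ref{th:budget}. We then turn to the estimation of the cumulative information and to tests.

\subsection{Conditional distribution of the returns}

\subsubsection{Continuous martingales}

Let $M$ be a continuous local martingale in a filtration $(\G_u)$ satisfying the usual conditions, and let $A$ be its quadratic variation. For finite stopping times $\tau\leq\tau'$ and a positive $\G_\tau$-measurable variable $v$, we set
$$d(\tau,\tau',v)=\sup_{x}\left|\proba(M_{\tau'}-M_\tau\leq x\mid\G_\tau)-\Phi(x/\sqrt v)\right|,$$
where $\Phi$ is the standard Gaussian distribution function. We take for $v$ the simplest forecast of the variance, namely the quadratic variation over the preceding window of the same length.

\begin{pro}\label{pro:continuous}
\begin{itemize}
\item[(i)] Let $\theta_0\leq\dots\leq\theta_n$ be finite stopping times such that $a_t=A_{\theta_t}-A_{\theta_{t-1}}>0$ for $1\leq t\leq n$. Set
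$$\V=\ln\left(\frac1n\sum_{t=1}^na_t\right)-\frac1n\sum_{t=1}^n\ln a_t,\qquad d_{t,m}=d\left(\theta_t,\theta_{t+m},A_{\theta_t}-A_{\theta_{t-m}}\right).$$
Then
$$\sum_{m\leq n/2}\frac1{mn}\sum_{t=m}^{n-m}\E\left[d_{t,m}^2\right]\leq C(1+\E[\V]).$$
\item[(ii)] If $A_t=\int_0^t\sigma_u^2du$ on $[0,1]$, with $\sigma>0$, then
$$\int_0^{1/2}\int_m^{1-m}\E\left[d(t,t+m,A_t-A_{t-m})^2\right]dt\,\frac{dm}m\leq C\,\E\left[\ln\int_0^1\sigma_u^2du-\int_0^1\ln\sigma_u^2\,du\right].$$
\end{itemize}
\end{pro}

The proof, in Appendix~\ref{app:continuous}, is the core of the paper.

Its idea is to approach the end of the return by halving the remaining time repeatedly, revising the variance forecast at each step. A revision changes the probability of ending below a level $x$ only if the price is still near $x$, and this becomes geometrically unlikely. The small revisions are square-summable over scales, because their squares are controlled by the successive gaps between the geometric and the arithmetic mean of the $a_t$. The same gaps limit the number of scales that large revisions can spoil.

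The expectation on the right of (ii) is at most $\E\int_0^1(\sigma_u^2-1-\ln\sigma_u^2)du$. Up to a factor of 2, this is the functional that appears in Gantert's specific relative entropy with respect to Brownian motion~\cite{Gantert}.

\subsubsection{General martingales}

We return to the prices of Section~\ref{sec:info} and consider $L$ successive returns. With $Z$ a standard Gaussian vector in $\mathbb R^L$, let
$$\Delta^L_{t,m}=\inf_{v>0}\ \sup_K\left|\proba\left((R_{t,m},R_{t+m,m},\dots,R_{t+(L-1)m,m})\in K\mid\F_t\right)-\proba\left(\sqrt vZ\in K\right)\right|,$$
where $K$ ranges over the convex Borel sets. This is a random variable, since $v$ can be restricted to rational numbers and $K$ to polytopes with rational vertices.

\begin{thm}\label{th:gauss}
Under (M), for all $n\geq L\geq1$,
$$\sum_{m\leq n/L}\frac1{mn}\sum_{t=0}^{n-Lm}\E\left[(\Delta^L_{t,m})^2\right]\leq CL^4(1+\disp_n).$$
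In the stationary case with a finite variance, $\sum_{m\geq1}\E[(\Delta^L_{0,m})^2]/m\leq CL^4(1+\disp)$.
\end{thm}

Appendix~\ref{app:general} deduces this theorem from Proposition~\ref{pro:continuous}.

\subsection{Estimator of the cumulative market information}

Fix $L\geq1$ and $m\leq n/2^{L+1}$. We use all the dates $Lm\leq t\leq n-m$, whose number $N$ is at least $n/2$. For $w\in\{0,1\}^L$, let $N_w$ count the dates at which $(X_{t-Lm,m},\dots,X_{t-m,m})=w$, and let $\widehat\pi_w$ be the mean of $X_{t,m}$ over these dates. Omitting the words with $N_w=0$, we define the plug-in estimator and its sum over scales:
$$\widehat I_m^{L+1}=\sum_w\frac{N_w}N\left(1-h(\widehat\pi_w)\right),\qquad\widehat S_n=\sum_{m\leq n/2^{L+1}}\frac{\widehat I_m^{L+1}}m.$$

\begin{thm}\label{th:estimator}
There is a universal constant $C_0$ such that (i) and (ii) hold for all $n$ and $L$.
\begin{itemize}
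\item[(i)] Under (M), $\E[\widehat S_n]\leq C_0(1+\disp_n)$.
\item[(ii)] If $P_t=M_{\theta_t}$ in the setting of Proposition~\ref{pro:continuous}(i), then $\E[\widehat S_n/(1+\V)^2]\leq C_0$.
\item[(iii)] Fix $L$ and suppose that the returns are stationary and ergodic, without assuming (M). Then $\liminf_n\widehat S_n\geq\sum_mI_m^{L+1}/m$ almost surely. If the price is also self-similar, then $\widehat S_n/\ln n\to I_1^{L+1}$ in mean.
\end{itemize}
\end{thm}

The proof is given in Appendix~\ref{app:estimator}.

\subsection{Statistical tests of the martingale hypothesis}

Markov's inequality turns Theorem~\ref{th:estimator} into three tests.

First, given a bound $y$, rejecting when $\widehat S_n\geq C_0(1+y)/\alpha$ has level $\alpha$, for every $n$, over all the prices satisfying (M) and $\disp_n\leq y$. For fixed $L$ and $y$, it is consistent against every stationary ergodic alternative with $\sum_mI_m^{L+1}/m=\infty$.

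Second, suppose that the price path is continuous and that its quadratic variations $a_t$ are positive and observed. Rejecting when $\widehat S_n\geq C_0(1+\V)^2/\alpha$ has level $\alpha$ over all such local martingales, with no assumption of stationarity or on moments.

Third, one can reject when $\widehat S_n\geq\sqrt{\ln n}$, which requires neither $C_0$ nor $y$. The probability of rejection tends to 0 for each stationary market with a finite variance satisfying (M). For fixed $L$, it tends to 1 when the price, or its logarithm, is a fractional Brownian motion with a Hurst exponent different from $1/2$, because $I_1^{L+1}\geq I_1^2>0$ in this model~\cite[Theorem~1]{BG2}.

These tests are conservative. Our proof would give a large value for $C_0$, and $\widehat S_n$ grows at most logarithmically in $n$. We do not claim that they are powerful on samples of the usual size.

\section{Application to other indicators of efficiency}\label{sec:appli}

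Since $\disp_n$ involves no second moment, Theorem~\ref{th:budget} also covers martingales which spread faster than a diffusion. If $\E|P_n-P_0|\leq n^{\mathcal H+o(1)}$ with $\mathcal H\geq1/2$, then $\disp_n\leq(2\mathcal H-1+o(1))\ln n$ in the stationary case. This gives a link between the market information and the Hurst exponent that does not rest on a parametric model.

\begin{cor}
In the stationary case, assume (M) and $\E|P_n-P_0|\leq n^{\mathcal H+o(1)}$ for some $\mathcal H\geq1/2$. Then
$$\limsup_{n\to\infty}\frac1{\ln n}\sum_{m\leq n}\frac{I_m}m\leq C(2\mathcal H-1).$$
\end{cor}

Brouty and Garcin also ask about symbols with more than two states, in particular ordinal patterns, and they point out that it is unclear which distributions are then consistent with the EMH~\cite{BG1}. Consider a finite partition of $\mathbb R^L$ into convex Borel sets $K_i$, each invariant under positive dilations and of standard Gaussian measure $\gamma_i>0$. The ordinal patterns of $L+1$ prices, with ties broken by date, are an example. Let $p_{m,i}$ be the probability, given $\F_0$, that the next $L$ returns at scale $m$ fall in $K_i$. Then $|p_{m,i}-\gamma_i|\leq\Delta^L_{0,m}$. Relative entropy is at most the chi-square divergence, so Theorem~\ref{th:gauss} has the following consequence.

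\begin{cor}
In the stationary case, under (M) and with a finite variance,
$$\sum_{m\geq1}\frac1m\,\E\left[\sum_ip_{m,i}\ln\frac{p_{m,i}}{\gamma_i}\right]\leq CL^4(1+\disp)\sum_i\frac1{\gamma_i}.$$
\end{cor}

By convexity, the same bound holds for the unconditional probabilities. The Gaussian random walk is therefore a common benchmark for all these efficient markets, up to a relative entropy whose sum over scales is finite.

\section{Conclusion}\label{sec:conclusion}

The martingale hypothesis does not force the market information to vanish. For stationary returns with a finite variance and an integrable log-volatility, it forces the information to be summable over logarithmic time scales, with a bound linear in the dispersion of the volatility. Both the summability and the linearity are optimal. We have not determined the best slope in this bound; Theorem~\ref{th:converse} shows that it is at least 1. Good explicit constants would be the next step towards using the tests on data.

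\appendix

\section{Proof of Proposition~\ref{pro:continuous}}\label{app:continuous}

We use standard facts of stochastic calculus~\cite{RY}. Let $\phi(y)=\min(y^2,|y|)$. This function increases with $|y|$ and satisfies
$$\min(1,y^2)\leq\phi(y),\qquad|y|\leq1+\phi(y),\qquad\phi(y+y')\leq4\phi(y)+4\phi(y').$$

We need two lemmas. In the first, $v_k$ is a forecast of the quadratic variation remaining after $\tau_k$, and $\rho_k$ is the factor by which this forecast is revised. Following the heat equation along the remaining variance is classical~\cite{Bolthausen}, and so is the use of barriers against the concentration of a martingale near a point~\cite{AZ}. The last step is the covering argument of Riesz's rising sun lemma.

\begin{lem}\label{lem:chain}
Let $\tau_0\leq\dots\leq\tau_{J+1}$ be finite stopping times. Let $q_k\in[1/3,1/2]$ be deterministic for $k<J$, and let $q_J=0$. Suppose that $v_0>0$ is $\G_{\tau_0}$-measurable, that $\rho_k>0$ is $\G_{\tau_{k+1}}$-measurable, and that, for $0\leq k\leq J$,
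$$A_{\tau_{k+1}}-A_{\tau_k}=(1-q_k)\rho_kv_k,\qquad v_{k+1}=q_k\rho_kv_k.$$
Set $c_k=\phi(\ln\rho_k)$. Then, for $0\leq i_0\leq J$,
$$\sum_{i=0}^{i_0}\E\left[d(\tau_i,\tau_{J+1},v_i)^2\right]\leq C\left(e^{-(J-i_0)/32}+\sum_{k=0}^J\E[c_k]\right).$$
\end{lem}

\begin{proof}
Write $\E_k$ for the conditional expectation given $\G_{\tau_k}$, and let $Z$ be an independent standard Gaussian variable. Fix $i$ and $x\in\mathbb R$. For $u\geq\tau_i$ and $i\leq k\leq J$, set
$$y(u)=x-(M_u-M_{\tau_i}),\quad z_k=\frac{y(\tau_k)}{\sqrt{v_k}},\quad p_k=\Phi(z_k),\quad p_{J+1}=\indic_{\{y(\tau_{J+1})\geq0\}}.$$
We have to bound $|\E_i[p_{J+1}]-p_i|$ uniformly in $x$. Define
$$w_k(u)=v_k-(A_u-A_{\tau_k}),\qquad\tau_k'=\tau_{k+1}\wedge\inf\{u\geq\tau_k:w_k(u)\leq v_k/4\}.$$
By It\^o's formula, $f(y(u),w_k(u))$ is a local martingale on $[\tau_k,\tau_k']$ whenever $f$ is a smooth solution of $\partial_wf=\frac12\partial_y^2f$ on $\{w>0\}$.

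If $k<J$ and $|\ln\rho_k|\leq1/10$, then $(1-q_k)\rho_k<3/4$, so that
\begin{equation}\label{eq:regular}
\tau_k'=\tau_{k+1},\qquad\omega_k:=\frac{w_k(\tau_k')}{v_{k+1}}=1+\frac{\rho_k^{-1}-1}{q_k},\qquad|\omega_k-1|\leq4|\ln\rho_k|.
\end{equation}

\emph{Step 1: size of one move.} Let
$$Y_k=v_k^{-1/2}\sup_{\tau_k\leq u\leq\tau_{k+1}}|M_u-M_{\tau_k}|,\qquad\Gamma_k=1+Y_k+\sqrt{\rho_k}.$$
On the event $\{2^l\leq1+\rho_k<2^{l+1}\}$, the quadratic variation of $(M-M_{\tau_k})/\sqrt{v_k}$ over $[\tau_k,\tau_{k+1}]$ is below $2^{l+1}$. We stop this martingale when its quadratic variation reaches that value and apply Doob's inequality. Summing over $l\geq0$ gives $\E_k[Y_k^2(1+\rho_k)^{-2}]\leq\sum_l4^{-l}\cdot4\cdot2^{l+1}=16$. Since $1+\rho_k\leq2e^{1+c_k}$, we get
\begin{equation}\label{eq:Gamma}
\E_k\left[\Gamma_k^2e^{-2c_k}\right]\leq C.
\end{equation}
For $k<J$, we also have $|z_k|\leq Y_k+\sqrt{\rho_k}|z_{k+1}|$, hence
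\begin{equation}\label{eq:z}
1+|z_k|\leq\Gamma_k(1+|z_{k+1}|).
\end{equation}

\emph{Step 2: effect of one revision.} Let $\widetilde p_{k+1}=\Phi(y(\tau_k')/\sqrt{w_k(\tau_k')})$. It is the terminal value of a bounded martingale, so $\E_k[\widetilde p_{k+1}]=p_k$. Set $\eta_k=\min(1,|\ln\rho_k|)$ for $k<J$, and $\eta_J=1$. We claim that
\begin{equation}\label{eq:revision}
|p_{k+1}-\widetilde p_{k+1}|\leq C\eta_k\frac{\Gamma_k}{1+|z_k|}.
\end{equation}
If $\eta_k\leq1/10$, then~\eqref{eq:regular} applies. The left-hand side is $|\Phi(z_{k+1})-\Phi(z_{k+1}/\sqrt{\omega_k})|\leq C|\omega_k-1|/(1+|z_{k+1}|)$, and~\eqref{eq:z} gives the claim.

Otherwise, observe that both $p_{k+1}$ and $\widetilde p_{k+1}$ are probabilities, over $Z$ alone, of events $\{\alpha+\beta Z\leq z_k\}$ with $|\alpha|\leq Y_k$ and $0\leq\beta\leq1+\sqrt{\rho_k}$. By Markov's inequality, both lie in $[1-\Gamma_k/z_k,1]$ if $z_k>0$, and in $[0,\Gamma_k/|z_k|]$ if $z_k<0$. Their difference is thus at most $\min(1,\Gamma_k/|z_k|)\leq2\Gamma_k/(1+|z_k|)$, which proves~\eqref{eq:revision}.

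\emph{Step 3: the price moves away from the level.} Define
$$g(z)=\E\left[|z+Z|^{-1/2}\right],\qquad G(y,w)=\E\left[|y+\sqrt wZ|^{-1/2}\right]=w^{-1/4}g(y/\sqrt w).$$
The function $G$ solves the heat equation above. The function $g$ is continuous and positive, and $g(z)\sim|z|^{-1/2}$ at infinity. Hence $g(z)$ is comparable to $(1+|z|)^{-1/2}$, and $G(z,\omega)/g(z)\to1$ uniformly in $z$ as $\omega\to1$. Since $2^{-1/4}<0.85$, we can fix a universal $\varepsilon\in(0,1/10]$ such that $2^{-1/4}e^{\varepsilon/4}g(z)\leq0.85\,G(z,\omega)$ for all $z$ whenever $|\omega-1|\leq4\varepsilon$.

Let $k<J$. On $\{|\ln\rho_k|\leq\varepsilon\}$, equation~\eqref{eq:regular} and $q_k\leq1/2$ give
$$g(z_{k+1})\leq0.85\,(q_k\rho_k)^{-1/4}G(z_{k+1},\omega_k)=0.85\,v_k^{1/4}G\left(y(\tau_k'),w_k(\tau_k')\right).$$
The last expression is defined on the whole probability space. It is the terminal value of a bounded nonnegative martingale, so its conditional mean is $0.85\,g(z_k)$.

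On $\{|\ln\rho_k|>\varepsilon\}$, we have $c_k\geq\varepsilon^2$, and $g(z_{k+1})\leq C\Gamma_k^2g(z_k)$ by~\eqref{eq:z}. Using~\eqref{eq:Gamma}, we obtain, for $\kappa\geq2$,
$$\E_k\left[e^{-\kappa c_k}g(z_{k+1})\right]\leq\left(0.85+Ce^{-(\kappa-2)\varepsilon^2}\right)g(z_k).$$
As $0.85<e^{-1/8}$, we can fix a universal $\kappa$ for which the factor is at most $e^{-1/8}$. Since $g$ is bounded, iteration gives, for $i\leq k\leq J$,
\begin{equation}\label{eq:repulsion}
\E_i\left[e^{-\kappa(c_i+\dots+c_{k-1})}g(z_k)\right]\leq Ce^{-(k-i)/8}.
\end{equation}

\emph{Step 4: summation of the revisions.} Let $\Omega_{i-1}$ be the whole space and, for $i\leq k\leq J$,
$$\Omega_k=\left\{\kappa(c_i+\dots+c_l)\leq\frac{l-i+1}{16}\text{ for all }l\in[i,k]\right\}\in\G_{\tau_{k+1}}.$$
Let $B_i$ be the complement of $\Omega_J$. Telescoping up to the first $k$ at which $\Omega_k$ fails, we have
$$p_{J+1}-p_i=\sum_{k=i}^J\Big[\indic_{\Omega_{k-1}}(\widetilde p_{k+1}-p_k)+\indic_{\Omega_k}(p_{k+1}-\widetilde p_{k+1})+\indic_{\Omega_{k-1}\setminus\Omega_k}(p_{J+1}-\widetilde p_{k+1})\Big].$$
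The first terms have zero conditional mean. The third terms add up to at most $\indic_{B_i}$ in absolute value. For the second terms, we use $\indic_{\Omega_k}\leq e^{(k-i+1)/16}e^{-\kappa(c_i+\dots+c_k)}$ and $(1+|z|)^{-2}\leq Cg(z)$. Together with~\eqref{eq:Gamma} and~\eqref{eq:repulsion}, they give
$$\E_i\left[\indic_{\Omega_k}\frac{\Gamma_k^2}{(1+|z_k|)^2}\right]\leq Ce^{-(k-i)/16}.$$
By~\eqref{eq:revision} and the Cauchy--Schwarz inequality,
$$|\E_i[p_{J+1}]-p_i|\leq\E_i[\indic_{B_i}]+C\sum_{k=i}^Je^{-(k-i)/32}\left(\E_i[\eta_k^2]\right)^{1/2}.$$
The right-hand side does not depend on $x$. Taking the supremum over rational $x$ and squaring, we obtain
\begin{equation}\label{eq:onescale}
\E\left[d(\tau_i,\tau_{J+1},v_i)^2\right]\leq2\proba(B_i)+C\sum_{k=i}^Je^{-(k-i)/32}\E[\eta_k^2].
\end{equation}

\emph{Step 5: number of exceptional scales.} Take the smallest $i$ for which $B_i$ occurs, and an interval $[i,l]$ with $l-i+1<16\kappa(c_i+\dots+c_l)$. Repeat with the indices larger than $l$. The intervals obtained are disjoint and cover every $i$ for which $B_i$ occurs. Thus $\sum_i\indic_{B_i}\leq16\kappa\sum_kc_k$. We conclude by summing~\eqref{eq:onescale} over $i\leq i_0$, using $\eta_k^2\leq c_k$ for $k<J$ and $\eta_J=1$.
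\end{proof}

The second lemma is deterministic. Extend $a_1,\dots,a_n$ periodically and let $\bar a(u,u')$ be the mean of $a_t$ over $u<t\leq u'$. Set $D(T,1)=0$ and, for $m\geq2$,
$$D(T,m)=\phi\left(\ln\frac{\bar a(T-m,\,T-\lfloor m/2\rfloor)}{\bar a(T-\lfloor m/2\rfloor,\,T)}\right).$$

\begin{lem}\label{lem:entropy}
We have $\displaystyle\sum_{m\geq1}\frac1{mn}\sum_{T=1}^nD(T,m)\leq C\V$.
\end{lem}

\begin{proof}
For $q\in[1/3,1/2]$, the function $y\mapsto\ln(1-q+qe^y)-qy$ is convex and vanishes at 0 with its derivative. Its second derivative is uniformly bounded below on $[-1,1]$. It is therefore at least $\phi(y)/C$. Equivalently, for $a,a'>0$,
\begin{equation}\label{eq:jensen}
\phi(\ln(a'/a))\leq C\left[\ln((1-q)a+qa')-(1-q)\ln a-q\ln a'\right].
\end{equation}
Let $\ell(m)=\frac1n\sum_{T=1}^n(\ln\bar a(T-m,T)-\ln a_T)$ and $F(m)=m\ell(m)$. By Jensen's inequality and periodicity, $0\leq\ell(m)\leq\V$, and $F(1)=0$. Averaging~\eqref{eq:jensen} over $T$, with $q=\lfloor m/2\rfloor/m$, gives
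$$\frac1{mn}\sum_{T=1}^nD(T,m)\leq C\,\frac{F(m)-F(\lceil m/2\rceil)-F(\lfloor m/2\rfloor)}{m^2}.$$
Sum the fractions on the right over $2\leq m\leq2K+1$. For $2\leq j\leq K$, the coefficient of $F(j)$ is
$$\frac1{j^2}-\frac1{(2j-1)^2}-\frac2{(2j)^2}-\frac1{(2j+1)^2}\leq0.$$
The sum is thus at most $\sum_{j=K+1}^{2K+1}F(j)/j^2\leq\V$. We let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:continuous}]
(i) Fix an integer $T\leq n$ and $\beta\in[1,2)$. List the integers $\lfloor\beta2^j\rfloor$, $j\geq0$, which do not exceed $T$, as $m_{-1}>m_0>\dots>m_J=1$. Lists with a single element contribute nothing and are ignored. Put $m_{J+1}=0$, so that $m_{k+1}=\lfloor m_k/2\rfloor$ throughout. The assumptions of Lemma~\ref{lem:chain} hold with
$$\tau_k=\theta_{T-m_k},\quad r_k=\bar a(T-m_{k-1},T-m_k),\quad v_k=m_kr_k,\quad q_k=\frac{m_{k+1}}{m_k},\quad\rho_k=\frac{r_{k+1}}{r_k}.$$
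Let $r_k'=\bar a(T-m_k,T)$. Then $\phi(\ln(r_k/r_k'))=D(T,m_{k-1})$. For $k<J$, the mean $r_k'$ lies between $r_{k+1}$ and $r_{k+1}'$, while $r_J'=r_{J+1}$. Hence $\phi(\ln(r_k'/r_{k+1}))\leq D(T,m_k)$, and $c_k\leq4D(T,m_{k-1})+4D(T,m_k)$. Lemma~\ref{lem:chain} gives
$$\sum_{k=0}^J\E\left[d(\tau_k,\theta_T,v_k)^2\right]\leq C\left(1+\sum_{k=-1}^J\E[D(T,m_k)]\right).$$
We integrate against $d\beta/\beta$. A given integer $m\leq T$ belongs to the list for a set of $\beta$ of measure $\ln(1+1/m)\leq1/m$. If $2m\leq T$, then $2m$ belongs to it for a set of measure at least $1/(3m)$. In that case, the next element is $m_k=m$, and $d(\tau_k,\theta_T,v_k)=d_{T-m,m}$. Therefore,
$$\sum_{m\leq T/2}\frac{\E[d_{T-m,m}^2]}m\leq C\left(1+\sum_{m\geq1}\frac{\E[D(T,m)]}m\right).$$
Averaging over $T$ and applying Lemma~\ref{lem:entropy} proves (i).

(ii) Let $\V$ now be the variable in the expectation on the right of (ii), which we may assume integrable. Extend $\sigma^2$ with period 1. Define $\bar a$, $\ell$, and $D$ with integrals in place of sums and $m/2$ in place of $\lfloor m/2\rfloor$, for all real $m>0$. As before, $0\leq\ell\leq\V$ and $\int_0^1D(T,m)dT\leq C(\ell(m)-\ell(m/2))$. Telescoping gives
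$$\int_0^1\int_0^1D(T,m)\,dT\,\frac{dm}m\leq C\V.$$
For $T\in(0,1]$, use the construction of (i) with $m_k=\beta T2^{-k-2}$ for $-1\leq k\leq J$, $m_{J+1}=0$, and $\tau_k=T-m_k$. Here $v_k=A_{\tau_k}-A_{\tau_k-m_k}$ for every $k\leq J$. Letting $J\to\infty$ and then $i_0\to\infty$ in Lemma~\ref{lem:chain}, we get
$$\sum_{k\geq0}\E\left[d(\tau_k,T,v_k)^2\right]\leq C\sum_{k\geq-1}\E[D(T,m_k)].$$
Integration against $dT\,d\beta/\beta$ proves (ii).
\end{proof}

\section{Proof of Theorems~\ref{th:budget} and~\ref{th:gauss}}\label{app:general}

\begin{proof}
We interpolate the prices by a continuous martingale, as in~\cite{Heath,Bass}. An intermediate step in each period keeps the quadratic variation from being too small.

\emph{Step 1: interpolation.} We may assume that $P_0=0$. We may also assume that $\F_t=\sigma(\xi_0,\dots,\xi_t)$, with $\xi_t$ valued in $\mathbb R^{\mathbb N}$. Indeed, let $\xi_t$ list $P_t$ and the conditional probabilities, given $\F_t$, that the price path belongs to each set of a countable generating algebra. The smaller filtration gives the same conditional laws of the path, hence the same $s_t$ and $\Delta^L_{t,m}$.

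Let $\nu_t$ be the conditional law of $\xi_{t+1}$ given $\F_t$, and set
$$f_t=\tfrac12\left(\sgn R_{t,1}-\E[\sgn R_{t,1}\mid\F_t]\right),\qquad\nu_t^{\pm}=(1\pm f_t)\nu_t.$$
The measures $\nu_t^\pm$ are probabilities, their average is $\nu_t$, and $R_{t,1}$ has mean $\pm s_t/2$ under $\nu_t^\pm$.

Take a space carrying $\xi_0$ and an independent Brownian motion $W$, with the augmented filtration $(\G_u)$ they generate. Put $\varepsilon_t=\sgn(W_{t+1/2}-W_t)$. Draw $\xi_{t+1}$ from $\nu_t^{\varepsilon_t}$, as a measurable function of $\xi_0,\dots,\xi_t$, $\varepsilon_t$, and $W_{t+1}-W_{t+1/2}$. The sequence $(\xi_t)$ has its original law, and conditioning it on $\G_t$ or on $\F_t$ gives the same law. By the martingale representation theorem, $M_u=\E[P_n\mid\G_u]$ is continuous. Moreover, $M_t=P_t$ at integer dates. We take $\theta_t=t$ in Proposition~\ref{pro:continuous}(i).

\emph{Step 2: bound on $\E[\V]$.} For $u\in[t,t+1/2]$, we have $M_u=P_t+\frac{s_t}2\E[\varepsilon_t\mid\G_u]$. Hence $a_{t+1}\geq s_t^2\zeta_t/4$, where $\zeta_t$ is the quadratic variation of a continuous martingale going from 0 to $\pm1$. Stopping it when its quadratic variation exceeds $x$, and using Chebyshev's inequality, gives $\proba(\zeta_t\leq x)\leq x$. Thus $a_{t+1}>0$ and
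$$\E[\ln a_{t+1}]\geq\E[\ln s_t^2]-\ln4-1.$$
Let $\mu=\E|P_n|>0$ and let $\tau$ be the first time $|M|$ reaches $x>0$. Then $\proba(\tau\leq n)\leq\mu/x$ and $\E[A_{n\wedge\tau}]=\E[M_{n\wedge\tau}^2]\leq x\mu$. It follows that $\proba(A_n>x^2)\leq2\mu/x$, whence $\E[\ln A_n]\leq\ln(4\mu^2)+2$. Combining the two bounds,
\begin{equation}\label{eq:VE}
\E[\V]\leq\disp_n+6.
\end{equation}

\emph{Step 3: convex sets.} The dates $t<m$ contribute at most 1 to the sum in Theorem~\ref{th:gauss}. Let $m\leq t\leq n-Lm$, and set $t_l=t+lm$ and $v_l=A_{t_l}-A_{t_l-m}$ for $0\leq l<L$. Fix a convex set $K$. We replace the returns $R_{t_l,m}$ by $\sqrt{v_0}Z_l$, from the last to the first, where the $Z_l$ are independent standard Gaussian variables.

At step $l$, conditionally on $\G_{t_l}$, we compare the means of $f(R_{t_l,m})$ and $f(\sqrt{v_0}Z_l)$. Here $f(y)\in[0,1]$ is the Gaussian measure of the section of $K$ in which the earlier returns are fixed and the current one equals $y$; for $l=L-1$, it is the indicator of an interval. Marginals of log-concave functions are log-concave~\cite{Prekopa}, so the sets $\{f>c\}$ are intervals. The error is therefore at most twice the Kolmogorov distance between the two laws.

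The Kolmogorov distance between centred Gaussian laws of variances $v_{j-1}$ and $v_j$ is at most $\min(1,|\ln(v_j/v_{j-1})|)\leq D(t_j,2m)^{1/2}$. Since $v_0$ is $\G_t$-measurable, we obtain
$$\Delta^L_{t,m}\leq2\sum_{l=0}^{L-1}\E[d_{t_l,m}\mid\G_t]+2L\sum_{j=1}^{L-1}\E\left[D(t_j,2m)^{1/2}\mid\G_t\right].$$
Consequently,
$$\E\left[(\Delta^L_{t,m})^2\right]\leq8L\sum_{l=0}^{L-1}\E[d_{t_l,m}^2]+8L^3\sum_{j=1}^{L-1}\E[D(t_j,2m)].$$
We sum with weights $1/(mn)$. Proposition~\ref{pro:continuous}(i), Lemma~\ref{lem:entropy}, and~\eqref{eq:VE} give the first statement of Theorem~\ref{th:gauss}.

\emph{Step 4: conclusion.} By~\eqref{eq:h}, $I_{t,m}\leq4\E[(\Delta^1_{t,m})^2]$, which proves~\eqref{eq:budget}. In the stationary case, the scale $m$ has weight $(n-Lm+1)/(mn)\geq1/m-L/n$. There are at most $n/L$ scales and each term is at most 1, so replacing these weights by $1/m$ adds at most 1 to the sum. If the variance is finite, we use $\disp_n\leq\disp$ and let $n\to\infty$.
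\end{proof}

\section{Proof of Theorem~\ref{th:converse}}\label{app:converse}

\begin{proof}
(i) Choose $\alpha_j>0$ with $\sum_j\alpha_j^2<\infty$ and $\iota_j/\alpha_j^2\to0$. For $r\geq1$, set $k_r=\sum_{j:2^j\geq r}\alpha_j2^{-j/2}$. This sequence is positive and nonincreasing, and
$$\|k\|^2=\sum_rk_r^2=\sum_{j,j'}\alpha_j\alpha_{j'}2^{-|j-j'|/2}<\infty.$$
With $(Z_t)_{t\in\mathbb Z}$ i.i.d.\ standard Gaussian variables, consider the linear ARCH model~\cite{Robinson}
$$P_t-P_{t-1}=\Big(1+\sum_{r\geq1}k_rZ_{t-r}\Big)Z_t.$$
These returns are stationary ergodic martingale differences. Each is a product of two non-degenerate Gaussian variables, so all their moments are finite and $\E[\ln s_0]\geq\E[\ln|R_{0,1}|]>-\infty$.

Let $\delta=\delta_m=m^{-1/2}\sum_{r\leq m}k_r$. Then $\delta_m\to0$ because $k$ is square-summable, and $\delta_m\geq\alpha_j/\sqrt2$ for $2^j\leq m<2^{j+1}$. In view of~\eqref{eq:h} and~\eqref{eq:sandwich}, it is enough to prove that
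\begin{equation}\label{eq:bias}
\liminf_{m\to\infty}\ \delta_m^{-1}\left(\tfrac12-\proba(R_{0,m}>0)\right)>0.
\end{equation}
Below, $m$ is large and the constants in $O(\cdot)$ may depend on $k$.

With $\mathbf Z=(Z_1,\dots,Z_m)$, we have $R_{0,m}/\sqrt m=b^\top\mathbf Z+\mathbf Z^\top Q\mathbf Z$, where
$$b_t=\frac1{\sqrt m}\Big(1+\sum_{r\geq t}k_rZ_{t-r}\Big),\qquad Q_{tt'}=\frac{k_{|t-t'|}}{2\sqrt m}\ \ (t\neq t'),\qquad Q_{tt}=0.$$
The vector $b$ is independent of $\mathbf Z$. If $\mathbf e=m^{-1/2}(1,\dots,1)$, then $\E|b-\mathbf e|^2=\frac1m\sum_{t\leq m}\sum_{r\geq t}k_r^2\to0$, and $\E|b|^4$ is bounded. The row sums of $Q$ give $\|Q\|\leq\delta$. We also have $\tr Q=0$, $2\tr Q^2\to\|k\|^2$, and $\tr Q^3\geq0$. By Chebyshev's sum inequality,
\begin{equation}\label{eq:eQe}
\mathbf e^\top Q\mathbf e=m^{-3/2}\sum_{r=1}^m(m-r)k_r\geq\frac{m-1}{2m}\delta\geq\frac\delta4.
\end{equation}

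Let $\lambda_l$ be the eigenvalues of $Q$ and $\beta_l$ the coordinates of $b$ in an orthonormal eigenbasis. Conditionally on $b$, the characteristic function of $R_{0,m}/\sqrt m$ is
$$\varphi(u)=\exp\sum_l\left(-\frac12\ln(1-2iu\lambda_l)-\frac{u^2\beta_l^2}{2(1-2iu\lambda_l)}\right).$$
Put $V=|b|^2+2\tr Q^2$ and $\chi=b^\top Qb+\frac43\tr Q^3$, so that $|\chi|\leq\delta V$. Since $|1-2iu\lambda_l|\geq1$, Taylor's formula shows that, for all real $u$, the exponent equals $-Vu^2/2-i\chi u^3+O(\delta^2Vu^4)$. By concavity of the logarithm,
$$|\varphi(u)|\leq\prod_l(1+4u^2\lambda_l^2)^{-1/4}\leq(1+4u^2\delta^2)^{-\tr Q^2/(4\delta^2)}\leq\left(1+\frac{u^2\tr Q^2}4\right)^{-4},$$
as soon as $\tr Q^2\geq16\delta^2$. The same bound holds for $e^{-Vu^2/2}$. Using $|e^z-e^{z'}|\leq|z-z'|\max(|e^z|,|e^{z'}|)$, we get
$$\operatorname{Im}\varphi(u)=-\chi u^3e^{-Vu^2/2}+O\left(\delta^2\frac{Vu^4+V^2u^6}{(1+u^2)^4}\right).$$
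Fourier inversion then gives
$$\frac12-\proba(R_{0,m}>0\mid b)=-\frac1\pi\int_0^\infty\frac{\operatorname{Im}\varphi(u)}u\,du=\frac{\chi}{\sqrt{2\pi}\,V^{3/2}}+O\left(\delta^2(V+V^2)\right).$$
By~\eqref{eq:eQe}, $\chi/\delta\geq1/4-|b-\mathbf e|(|b|+1)$, and the last product tends to 0 in mean. The variable $V$ is at least $\|k\|^2/2$, has a bounded second moment, and tends to $1+\|k\|^2$ in probability. Taking expectations shows that the lower limit in~\eqref{eq:bias} is at least $(4\sqrt{2\pi})^{-1}(1+\|k\|^2)^{-3/2}$.

(ii) For $p\in(0,1/2]$, take i.i.d.\ returns equal to $p$ with probability $1-p$ and to $p-1$ with probability $p$. Their variance is $p(1-p)$ and $s_0=2p(1-p)$. Thus $\disp=-\ln(4p(1-p))\leq\ln(1/p)$, and $\disp$ takes every nonnegative value as $p$ varies. For $m\leq1/(2p)$, we have $\proba(R_{0,m}>0)\geq1-mp\geq1/2$. By~\eqref{eq:sandwich} and $h(x)\leq C\sqrt x$,
$$\sum_m\frac{I_m^{L+1}}m\geq\sum_{m\leq1/(2p)}\frac{1-C\sqrt{mp}}m\geq\ln\frac1p-C\geq\disp-C.$$
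This proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{th:estimator}}\label{app:estimator}

\begin{proof}
Let $b_{t,m}=2\pi_{t,m}-1$. We first show that, for any adapted prices,
\begin{equation}\label{eq:plugin}
\E[\widehat S_n]\leq8+4\sum_{m\leq n/2}\frac1{mn}\sum_{t=m}^{n-m}\E[b_{t,m}^2].
\end{equation}
Fix $m$ and divide the dates into $m2^L$ groups, according to their prefix $w$ and their residue modulo $m$. For a group $g$ of size $N_g$, let $U_g$ be the sum of $2X_{t,m}-1-b_{t,m}$ over its dates. By~\eqref{eq:h} and the Cauchy--Schwarz inequality, with $0/0=0$,
$$N\widehat I_m^{L+1}\leq\sum_g\frac1{N_g}\Big(\sum_{t\in g}(2X_{t,m}-1)\Big)^2\leq2\sum_{t=Lm}^{n-m}b_{t,m}^2+2\sum_g\frac{U_g^2}{N_g}.$$
Run through a residue class in chronological order. Whether $t$ belongs to $g$ is $\F_t$-measurable. The term $2X_{t,m}-1-b_{t,m}$ is $\F_{t+m}$-measurable, with conditional mean 0 and conditional variance at most 1. When the group receives its $j$-th date, the running value of $U_g^2/N_g$ thus increases by at most $1/j$ in conditional mean. Hence $\E[U_g^2/N_g]\leq\E[\sum_{j\leq N_g}1/j]\leq2\E[\sqrt{N_g}]$. Since $\sum_g\sqrt{N_g}\leq\sqrt{m2^LN}$ and $N\geq n/2$,
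$$\E[\widehat I_m^{L+1}]\leq\frac4n\sum_{t=m}^{n-m}\E[b_{t,m}^2]+4\sqrt{\frac{m2^{L+1}}n}.$$
Summing with weights $1/m$ over $m\leq n/2^{L+1}$ gives~\eqref{eq:plugin}.

(i) This follows from~\eqref{eq:plugin}, \eqref{eq:h}, and Theorem~\ref{th:budget}.

(ii) By the Dambis--Dubins--Schwarz theorem, we may assume that $M$ is a Brownian motion, so that $a_t=\theta_t-\theta_{t-1}$. Let
$$\V_t=\frac tn\ln\Big(\frac1t\sum_{j\leq t}a_j\Big)-\frac1n\sum_{j\leq t}\ln a_j,$$
so that $\V_1=0$ and $\V_n=\V$. For $t\geq2$, this is a convex function of $\ln a_t$ which tends to $+\infty$ at both ends. Its minimum is $\V_{t-1}$, attained when $a_t$ is the mean of $a_1,\dots,a_{t-1}$. In particular, $\V_t$ is nondecreasing in $t$.

Fix $y\geq0$. We define new sampling times, and mark the associated quantities with a prime. Set $\theta_0'=\theta_0$ and $\theta_1'=\theta_1$. Given $\theta_0',\dots,\theta_{t-1}'$ with $\V_{t-1}'\leq y$, the values of $\theta_t'$ for which $\V_t'\leq y$ form a nonempty compact interval. Its endpoints are $\G_{\theta_{t-1}'}$-measurable and larger than $\theta_{t-1}'$, so they are stopping times. Let $\theta_t'$ be the point of this interval closest to $\theta_t$. As the median of three stopping times, it is a stopping time.

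We have $\V'\leq y$ almost surely, and $\theta'=\theta$ on $\{\V\leq y\}$. Since $|b_{t,m}'|\leq2d_{t,m}'$, equation~\eqref{eq:plugin} and Proposition~\ref{pro:continuous}(i) give
$$\E\left[\widehat S_n\indic_{\{\V\leq y\}}\right]\leq\E[\widehat S_n']\leq C(1+y).$$
Multiplying by $2(1+y)^{-3}$ and integrating over $y\geq0$ proves (ii).

(iii) The estimator $\widehat I_m^{L+1}$ is a continuous function of the empirical frequencies of the words of length $L+1$. For each fixed $m$, it tends almost surely to $I_m^{L+1}$ by the ergodic theorem. Fatou's lemma gives the first claim.

In the self-similar case, the frequency vector at scale $m$ is a deterministic convex combination of $m$ vectors, one for each residue class. Each has the law of the frequency vector of at least $n/m-L-2$ consecutive words at scale 1. By the mean ergodic theorem, $\E|\widehat I_m^{L+1}-I_1^{L+1}|\leq\epsilon(n/m)$, where $\epsilon$ is bounded and tends to 0 at infinity. Summing with weights $1/m$ gives $\E|\widehat S_n-I_1^{L+1}\ln n|=o(\ln n)$.
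\end{proof}

\end{document}
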